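\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Forging Without a Trace: Simulating the Training Logs of SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

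\begin{document}
\maketitle

\begin{abstract}
A provider who claims that a model was trained without certain data can be asked for the training log. Forging sets have very small volume, and it has been argued that a forged log must therefore look anomalous. We prove the opposite for stochastic gradient descent (SGD) with a small step size $h$. Given a dataset, the final weights and sparse low-precision checkpoints, a polynomial-time algorithm produces a log that ends exactly at those weights. The log uses only unmodified examples and has the honest distribution up to negligible total variation error. This holds for nonconvex analytic losses with nondegenerate gradient noise, for up to $\exp(h^{-\Omega(1)})$ steps. For shorter runs it holds in every input dimension for logistic regression and wide two-layer networks. For strongly convex losses no checkpoints are needed, and the initialization may be fixed in advance at the price of a doubly exponentially small tolerance. In these settings an audit of the log is no stronger than a test on the weights and checkpoints. In the strongly convex case we determine the exact asymptotic detectability of a false unlearning claim.
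\end{abstract}

\section{Introduction}
Machine unlearning asks a provider to deliver a model trained without designated data \cite{bourtoule}. A natural way to check compliance is to request the training log and replay it. Thudi et al.\ \cite{thudi} observed that logs can be \emph{forged}, because different data can produce nearly the same updates. Later work has suggested that this threat is limited. Known forgeries leave visible numerical errors \cite{baluta,suliman}. Dixit, Hui and Saab \cite{dixit} proved that forging sets have very small volume, and argued from this that a forger must submit data that a statistical test would flag.

The question behind this work is whether a training log proves anything that the weights do not already show. For SGD with a small step size, we show that it does not. An efficient algorithm that never sees the true log can sample from its conditional distribution given the weights and a few coarse checkpoints. This defeats replay, validity checks on the data and all statistical tests at once.

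\subsection{Problem Setup}
Let $f_1,\dots,f_N:\R^n\to\R$ be the losses of the available examples, and let the \emph{sampler} $\nu$ be a distribution on $\{1,\dots,N\}$. An honest run draws $i_1,\dots,i_T$ independently from $\nu$ and computes
\begin{equation}
w_t=G_{i_t}(w_{t-1}),\qquad G_i(w)=w-h\nabla f_i(w).
\end{equation}
Its \emph{log} is $X=(w_0,i_1,\dots,i_T)$. Before asking for the log, the auditor holds a \emph{record}
\begin{equation}
o=\big((y_t)_{t\in\cC},\ \widehat w\big),\qquad y_t=w_t+\sqrt h\,Z_t,\qquad \widehat w=w_T+\epsilon Z .
\end{equation}
Here $\cC\subset\{0,\dots,T-1\}$ is a possibly empty set of checkpoint times, and $Z_t,Z$ are independent standard Gaussian vectors. The tolerance $\epsilon\ge0$ models the precision of the released weights. When $\epsilon=0$ the log must reproduce them exactly.

\begin{definition}
A \emph{simulator with error $\delta$} is a randomized algorithm $\mathsf{Sim}$, allowed to output ``fail'', such that for an honest run the laws of $(o,\mathsf{Sim}(o))$ and $(o,X)$ are within $\delta$ in total variation.
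\end{definition}

A dishonest provider obtains its record in some other way, for instance by training on deleted data, and then submits a log $\widetilde X$. The \emph{auditor's advantage} is the total variation distance between $(o,\widetilde X)$ and an honest pair. It bounds the detection rate minus the false alarm rate of every test. This includes tests that know the deleted data and have unlimited computing power.

We count operations on real numbers. Evaluating a partial derivative of a loss, or inverting one map $G_i$, counts as one operation. Under our assumptions $G_i^{-1}(w)$ is the fixed point of the $h$-contraction $z\mapsto w+h\nabla f_i(z)$, so each gradient evaluation yields $\log_2(1/h)$ further bits of it.

\subsection{Related Work and Contributions}
\paragraph{Related Work.}
Thudi et al.\ \cite{thudi} prove that approximate forgeries exist as the batch size grows. Further approximate attacks appear in \cite{kong,zhang}. Baluta et al.\ \cite{baluta} give conditions under which a single update cannot be forged exactly. Suliman et al.\ \cite{suliman} find that the errors of known attacks far exceed benign numerical noise. The volume bounds of \cite{dixit} concern one step, and that paper leaves open both multi-step forging and the relation to differential privacy. Hui, Dixit and Saab \cite{hui} extend the bounds to several steps and control the false alarm rate of a sequential audit. Their bounds concern forging by independent sampling.

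Jia et al.\ \cite{jia} base proof-of-learning on the difficulty of inverting SGD. Data order is known to influence training \cite{shumailov}, but Fang et al.\ \cite{fang} report that reordering is unlikely to reach prescribed weights. Choi et al.\ \cite{choi} propose deriving the initialization and data order from a verifiable seed. We know of no earlier efficient forger that is proved to be both exact and undetectable.

Several of our tools are classical. The simulation viewpoint comes from zero-knowledge proofs \cite{gmr}. Filtering forward and sampling backward is standard for state space models \cite{carter,godsill,jazwinski}, and approximate time reversal underlies diffusion models \cite{sohl}. Correcting an approximate sampler by rejection follows \cite{jvv}. Gaussian approximations of SGD go back at least to \cite{pflug}, and their privacy implications are studied empirically in \cite{hyland}. The role of Mahalanobis distances in membership inference is known from \cite{leemann,azize}. The difficulty here is that the noise of SGD is discrete, while the endpoint must be matched at scales far below one update.

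\paragraph{Our Contributions.}
Our main result, Theorem~\ref{thm:main}, is a polynomial-time simulator for nonconvex analytic losses with $\epsilon=0$. Its condition on the step size depends only polylogarithmically on the length of training and on the error. Theorem~\ref{thm:high} allows degenerate noise and removes the dependence on dimension, for shorter runs. Theorem~\ref{thm:convex} treats strongly convex losses with a committed initialization and no checkpoints.

These simulators are optimal forgers (Proposition~\ref{prop:opt}). We deduce the sharp detection threshold for false unlearning claims (Corollary~\ref{cor:sharp}). We also give conditions under which a model can be attributed, exactly and undetectably, to a disjoint dataset (Theorem~\ref{thm:change}).

\paragraph{Paper Organization.}
Section~\ref{sec:mot} explains why the problem is computational. Section~\ref{sec:convex} presents the strongly convex case. Section~\ref{sec:general} constructs the simulator, and Section~\ref{sec:high} treats high dimension. Section~\ref{sec:end} discusses limitations. The appendices contain the longer proofs.

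\subsection{Notation}
Write $g_i=\nabla f_i$ and $H_i=\nabla^2f_i$. Let $\bar f,\bar g,\bar H$ be the averages under $\nu$, and let $\Sigma(w)$ be the covariance of $g_i(w)$. The \emph{training time} is $\tau=hT$. For a density $q$, let $G_i\#q$ be its image under $G_i$, and put
\[
\cT q(w)=\sum_i\nu(i)\,G_i\#q(w)=\sum_i\nu(i)\,\frac{q(G_i^{-1}w)}{\det\big(I-hH_i(G_i^{-1}w)\big)} .
\]
The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The standard normal distribution function is $\Phi$. The constants $c,C$ and those in $O(\cdot)$ are universal unless stated otherwise. Throughout, $0<\delta\le1/2$.

We use two standard facts. If $A$ has rank at most $r$ and $\|A\|\le1$, then a standard Gaussian $Z$ satisfies
\begin{equation}\label{eq:tail}
\mathbb P\big(\|AZ\|>\sqrt r+\sqrt{2x}\big)\le e^{-x}.
\end{equation}
By Pinsker's inequality,
\begin{equation}\label{eq:gtv}
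\TV\big(\cN(a,V),\cN(a_1,V_1)\big)\le C\big(\|V^{-1/2}(a_1-a)\|+\|V^{-1/2}(V_1-V)V^{-1/2}\|_F\big).
\end{equation}

\section{Motivation}\label{sec:mot}
\paragraph{Small volume does not imply detectability.}
Very few logs reproduce given weights, but the honest log is one of them. Belonging to this small set is therefore no evidence of forgery. What matters is whether one can sample from it correctly.

\begin{proposition}\label{prop:opt}
Suppose the law of the provider's record is at total variation distance $d$ from that of an honest record. Against every forger, the auditor's advantage is at least $d$. Against a simulator with error $\delta$, it is at most $d+\delta$.
\end{proposition}
\begin{proof}
For the lower bound, the auditor ignores the log. For the upper bound, applying $\mathsf{Sim}$ to both records does not increase their distance. Now use the triangle inequality.
\end{proof}

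If the two records are $(\alpha,\delta_0)$-indistinguishable in the sense of differential privacy, then $d\le\alpha+\delta_0$. This makes precise the tension between privacy and auditing anticipated in \cite{dixit}. A simulator with error zero always exists, namely the conditional law of $X$ given $o$. Sampling from it by enumeration requires examining $N^T$ sequences.

\paragraph{Forging one step can be intractable.}
The short integer solution (SIS) problem asks for a short nonzero integer vector in the kernel of a uniformly random matrix modulo a given integer. Its hardness is a standard assumption, supported by reductions from worst-case lattice problems \cite{ajtai,mr}. The next observation is Ajtai's hash function written as a gradient step.

\begin{proposition}\label{prop:sis}
Let $N=n^3$ and $b=n^2$. Draw $a_1,\dots,a_N$ uniformly from $\{0,\dots,n^5-1\}^n$, and let $f_i(w)=\frac12\|w-n^{-11/2}a_i\|^2$. Except with probability $n^{7n-n^2}$, a random batch of size $b$ gives exactly the same update as some other multiset of $b$ examples. Any such multiset, or any other whose update is within $\epsilon<hn^{-15/2}$, yields a solution of SIS with modulus $n^5$ and norm at most $2b$.
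\end{proposition}
\begin{proof}
There are at most $(bn^5)^n$ batch sums, and each multiset has probability at most $(b/N)^b$. The product of these numbers bounds the probability that the batch is determined by its sum. If two updates are within $\epsilon$, the integer batch sums are at distance less than $1$, so they are equal. The difference $z\ne0$ of the multiplicity vectors then satisfies $\sum_iz_ia_i=0$ and $\|z\|\le2b$.
\end{proof}

So the existence of forgeries, even in abundance, does not give an efficient forger.

\paragraph{Many steps can be easier than one.}
Take $f_i(w)=\frac12(w-x_i)^2$ with $x_i=\pm1$ equally likely. Starting from the final weight, we can undo a step by $w\mapsto(w-hx)/(1-h)$. With uniform signs the backward path grows exponentially and ends at an implausible initialization. Suppose instead that we weight each sign by the density of $\cN(0,h/2)$ at the resulting point. The sign $x$ then has probability about $(1+2wx)/2$, and the predecessor has mean about $(1-h)w$. A bias of order $\sqrt h$ has turned expansion into contraction. The same bias is present when an honest run is read backward. Our simulator is built on this observation.

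\section{Case Study: Strongly Convex Losses}\label{sec:convex}
\paragraph{Assumptions.} The following conditions refer to a set $\cW\subset\R^n$.
\begin{itemize}
\item[\textbf{A1.}] \textbf{(Smoothness)} On $\R^n$, each $H_i$ is $1$-Lipschitz and satisfies $\|H_i\|\le1$. On $\cW$, $\|g_i\|\le1$.
\item[\textbf{A2.}] \textbf{(Analyticity)} For $a\in\cW$, each $g_i$ extends holomorphically to the unit ball of $\mathbb C^n$ around $a$, with norm at most $1$.
\item[\textbf{A3.}] \textbf{(Nondegenerate noise)} On $\cW$, $\Sigma\succeq\sigma^2I$ for some $\sigma>0$.
\end{itemize}
The constants $1$ are normalizations, since rescaling the losses or the weights only rescales $h$. In this section $\cW$ is a single point. The assumptions then cover least squares and ridge-regularized logistic regression whenever the gradient covariance at the minimizer is nonsingular.

\begin{theorem}\label{thm:convex}
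Let $\bar f$ be $\mu$-strongly convex with minimizer $w_\star$, and assume \textbf{A1--A3} with $\cW=\{w_\star\}$. Let $w_0$ be fixed and public, with $\|w_0-w_\star\|\le D$ and $D\ge1$. Let $\cC=\emptyset$ and $0<\epsilon\le1$. Suppose
\[
T\ge T_0:=\Big\lceil\frac2{\mu h}\log\frac{4D}{\epsilon\delta}\Big\rceil,\qquad
h\le c\,\big(n+\sigma^{-2}+\mu^{-1}+\log(T_0/\delta)\big)^{-36}.
\]
Then there is a simulator with error $\delta$. Given $w_\star$, it runs in time polynomial in $N$ and $T_0$, apart from drawing $T-T_0$ independent indices.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The simulator chooses only the sequence of examples. Its running time is polynomial in the number of bits to be matched, and the step size condition involves $\epsilon$ only through $\log\log(1/\epsilon)$. Its number of derivative evaluations does not depend on $T$, so on long runs it uses fewer than training does.

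\begin{remark}[Precise checkpoints]
Suppose the auditor holds $m$ iterates, each with tolerance $\epsilon$, at times at least $T_0$ apart and not before $T_0$. The proof applies separately to the $T_0$ steps before each of them, and gives error $m\delta$. The forged path leaves the true path and returns to it at every checkpoint.
\end{remark}

Now let the provider train with $\pi=(1-\lambda)\nu+\lambda\nu_F$, where $\nu_F$ is the sampler on the data to be forgotten, and claim to have used $\nu$. Let $w_\star^\pi$ be the minimizer for $\pi$, and put $g_F=\E_{\nu_F}g_i(w_\star)$. Let $V_\star$ solve
\begin{equation}\label{eq:lyap}
V_\star=BV_\star B+h^2\Sigma(w_\star),\qquad B=I-h\bar H(w_\star).
\end{equation}

\begin{corollary}[Sharp detection threshold]\label{cor:sharp}
Fix $n,\mu,\sigma,D$. Consider instances with $h\to0$, $\lambda\to0$ and $\exp(-\exp(h^{-1/40}))\le\epsilon\le h$, in which both samplers satisfy the hypotheses of Theorem~\ref{thm:convex} with $\delta=h$. The auditor's advantage against the best forger is
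\[
2\Phi(\Delta/2)-1+o(1),\qquad \Delta=\|V_\star^{-1/2}(w_\star^\pi-w_\star)\|\asymp\frac{\lambda\|g_F\|}{\sqrt h},
\]
with implied constants depending on $\mu$ and $\sigma$. The simulator attains this value.
\end{corollary}

The proof is in Appendix~\ref{app:main}. A provider can thus falsely claim the removal of any fraction $\lambda=o(\sqrt h)$ of the data. When $\lambda\|g_F\|\gg\sqrt h$, the claim is exposed by the weights alone.

\section{Forging for nonconvex loss functions}\label{sec:general}
We now let $w_0\sim\cN(\bar w,s^2I)$ with $s^2\ge h$. As in \cite{jia}, the initialization is part of the log, and the auditor may test it. We take $\epsilon=0$ and one checkpoint per unit of training time:
\begin{equation}\label{eq:check}
\cC=\{0\le t<T:\ \lceil1/h\rceil\text{ divides }t\}.
\end{equation}
If the auditor holds only the final weights, the provider can generate these checkpoints from its own run.

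\begin{theorem}\label{thm:main}
Assume \textbf{A1--A3}. Suppose that with probability at least $1-\delta$, the closed unit balls around all iterates of an honest run lie in $\cW$. If $T\ge1/h$ and
\[
h\le c\,\big(n+\sigma^{-2}+\log(T/\delta)\big)^{-36},
\]
then there is a simulator with error $3\delta$ that runs in time polynomial in $N$ and $T$. Every log that it outputs ends exactly at the given weights.
\end{theorem}

No convexity or stability is assumed. Both $T$ and $1/\delta$ may be as large as $\exp(ch^{-1/36})$. After rescaling, and a smooth cutoff far from $\cW$, \textbf{A1--A2} hold on a compact set for every network with analytic activations and loss. We now describe the three parts of the proof, which are assembled in Appendix~\ref{app:main}.

\subsection{The simulator}
\begin{definition}
A \emph{tracker} is a family of positive probability densities $q_t^-,q_t^+$ with the following properties. The density $q_0^-$ is the law of $w_0$, and $q_t^-$ depends only on the checkpoints $y_{<t}$. For $t\in\cC$ we have $q_t^+(w)\propto q_t^-(w)e^{-\|y_t-w\|^2/2h}$, and otherwise $q_t^+=q_t^-$. The \emph{defect} at step $t$ is
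\[
\rho_t=\cT q_{t-1}^+/q_t^- .
\]
Step $t$ is \emph{$(\eta,\delta')$-accurate} if $|\log\rho_t|\le\eta$ on a set $E_t=E_t(y_{<t})$ of probability at least $1-\delta'$ under both $q_t^-$ and $\cT q_{t-1}^+$. The tracker is $(\eta,\delta')$-accurate if this holds for all $t$ and all checkpoint values.
\end{definition}

Given a record, one \emph{pass} of the simulator proceeds as follows.
\begin{enumerate}
\item If $\epsilon=0$, set $w_T=\widehat w$. Otherwise draw $w_T$ from the density proportional to $q_T^-(w)e^{-\|\widehat w-w\|^2/2\epsilon^2}$.
\item For $t=T,\dots,1$, draw $i_t$ from
\[
\beta_t(i\mid w_t)=\frac{\nu(i)\,G_i\#q_{t-1}^+(w_t)}{\cT q_{t-1}^+(w_t)}
\]
and set $w_{t-1}=G_{i_t}^{-1}(w_t)$.
\item If $w_t\in E_t$ for all $t\ge1$, accept the log with probability $e^{-1}\prod_{t=1}^T\rho_t(w_t)$.
\end{enumerate}
The simulator outputs the first accepted log, and fails after $J=\lceil15\log(2/\delta)\rceil$ unsuccessful passes.

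\begin{proposition}\label{prop:sim}
With a $(1/T,\delta')$-accurate tracker, the simulator has error at most $22T\delta'+\delta/2$.
\end{proposition}

The proof is in Appendix~\ref{app:sim}. It uses only the one-step defects, so the instability of the dynamics plays no role.

\subsection{Gaussian tracking}
The first candidate is the extended Kalman filter $p_t^\pm=\cN(a_t^\pm,V_t^\pm)$, started from the law of $w_0$. At a checkpoint it applies Bayes' rule, so that $(V_t^+)^{-1}=(V_t^-)^{-1}+h^{-1}I$. At an SGD step it sends $(a,V)$ to
\begin{equation}\label{eq:predict}
a'=a-h\bar g(a),\qquad V'=BVB+h^2\Sigma(a),\qquad B=I-h\bar H(a).
\end{equation}
The checkpoints bound $V$ from above and the gradient noise bounds it from below. In each application we verify, for a suitable $\kappa\ge1$, that
\begin{equation}\label{eq:cov}
\kappa^{-1}hI\preceq V\preceq\kappa hI .
\end{equation}

\begin{lemma}\label{lem:step}
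Assume \textbf{A1}. Suppose $f_i(w)=f_i(\Pi_iw)$ for orthogonal projections $\Pi_i$ of rank at most $r$, which always holds with $r=n$. Let $a\in\cW$ and let $V$ satisfy \eqref{eq:cov}. Put $\theta=\sqrt{\kappa h}$ and $R=2\sqrt r+2\sqrt{2\log(2N/\delta')}$, and suppose $\theta R\le c$. Then
\[
\Big|\log\frac{\cT\cN(a,V)}{\cN(a',V')}\Big|\le C(\theta R)^3
\]
on a set of probability at least $1-\delta'$ under both densities.
\end{lemma}

The proof is in Appendix~\ref{app:step}. The defect has order $h^{3/2}$, which suffices only for $T\ll h^{-3/2}$.

\subsection{Long runs}
To go further we multiply the Gaussian by a polynomial, in the spirit of an Edgeworth expansion. Put
\[
k=\Big\lceil\frac{32\log T}{\log(1/h)}\Big\rceil,\qquad \cL_tu=\frac{\cT(p_{t-1}^+u)}{p_t^-}.
\]
Start from $u_0=1$. Let $u_t$ be the Taylor polynomial of degree $k$ of $\cL_tu_{t-1}$ at $a_t^-$, divided by its value there. Let $\bar u_t$ be $u_t$ clipped to $[1/2,3/2]$. The densities
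\begin{equation}\label{eq:tracker}
q_t^\pm\propto p_t^\pm\,\bar u_t
\end{equation}
form a tracker, and $q_t^\pm\le3p_t^\pm$. The essential point is that the noise damps the nonconstant part of $u_t$, so the correction stays small for the whole run. Write $b_t=(V_t^-)^{-1/2}(a_t^+-a_t^-)$, which vanishes for $t\notin\cC$.

\begin{lemma}\label{lem:poly}
Assume \textbf{A1--A3}. Let $T\ge1/h$, and let the checkpoints be at least $1/h$ steps apart. Suppose
\[
\kappa\ge4/\sigma^2,\qquad \Lambda\ge n+\kappa+\log(T/\delta),\qquad h\le c\Lambda^{-36}.
\]
Put $\delta'=\delta/(100T^2)$. Let $R=C\sqrt\Lambda$, with $C$ large enough that $\mathbb P(\|Z\|>R/2)\le\delta'/3$ for a standard Gaussian $Z$. Suppose that for all $j<t$ we have $a_j^+\in\cW$, $\|b_j\|\le R$, and \eqref{eq:cov} for $V_j^+$. Then step $t$ of the tracker \eqref{eq:tracker} is $(C/T^2,\delta')$-accurate, and
\[
\TV(q_t^-,p_t^-)\le C\Lambda^{9/2}h^{1/8}.
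\]
If these conditions hold for $t=T$, the simulator can be run in time polynomial in $N$ and $T$.
\end{lemma}

The proof is in Appendix~\ref{app:poly}.

\section{Forging analysis in high dimension}\label{sec:high}
Assumption \textbf{A3} forces $N>n$. For overparameterized models we replace \textbf{A2--A3} by the following conditions, which require noise only where there is curvature.
\begin{itemize}
\item[\textbf{A2$'$.}] \textbf{(Low rank)} $f_i(w)=f_i(\Pi_iw)$ for orthogonal projections $\Pi_i$ of rank at most $r$, where $r\ge1$.
\item[\textbf{A3$'$.}] \textbf{(Noise dominates curvature)} $\bar H\preceq K\Sigma+\tau^{-1}I$ on $\R^n$, where $K,\tau\ge1$.
\end{itemize}
We keep the initialization, the checkpoints and the tolerance $\epsilon=0$ of Section~\ref{sec:general}.

\begin{theorem}\label{thm:high}
Assume \textbf{A1} with $\cW=\R^n$, \textbf{A2$'$} and \textbf{A3$'$}. Suppose
\[
\alpha:=\frac{\big[\tau(K+\tau)\,(r+\log(NT/\delta))\big]^{3/2}}{\sqrt T}\le c .
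\]
Then there is a simulator with error $\delta$ that runs in time polynomial in $n$, $N$ and $T$. Its logs end exactly at the given weights. If also $\bar H\succeq-\tau^{-1}I$, the same holds with $\cC=\{0\}$.
\end{theorem}

The proof is in Appendix~\ref{app:high}. The condition does not involve $n$.

\begin{remark}[Examples]\label{rem:ex}
Consider the logistic loss, with inputs in the unit ball of any dimension. Suppose the sampler skips each step with probability $1/2$. This amounts to ordinary SGD with a binomial number of steps. Appendix~\ref{app:ex} verifies the assumptions, with $K=2\tau$ and $\cC=\{0\}$, for \emph{every} dataset in two cases. The first is logistic regression, where $r=1$. The second is a smooth two-layer network with fixed output weights and width $r\ge4\tau^2$. For logistic regression, skipping is unnecessary if the data are far from separable.
\end{remark}

\begin{remark}[Mini-batches]
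An index may stand for a mini-batch, and $N$ is then the number of possible batches. In Theorem~\ref{thm:high} they need not be enumerated when batches are drawn with replacement. The filter uses only moments of single examples. On $E_t$, each ratio $G_i\#p_{t-1}^+/p_t^-$ lies in $[1/2,2]$ by Appendix~\ref{app:step}, so $\beta_t$ can be sampled by rejection from $\nu$. By \eqref{eq:bad} and \eqref{eq:hybrid}, one pass without the acceptance step has error $O(\alpha+\delta)$.
\end{remark}

\begin{theorem}[Changing the data]\label{thm:change}
Let the provider train with $\pi$ and submit the output of the simulator of Theorem~\ref{thm:high} for $\nu$.
\begin{enumerate}
\item[(a)] If $\TV(\pi,\nu)\le\lambda$, the auditor's advantage is at most $C\big(\lambda\sqrt{\tau(K+\tau)T}+\alpha+\delta\big)$.
\item[(b)] Split the examples uniformly at random into two halves. Let $\pi$ and $\nu$ be uniform on the respective halves, possibly with a common skipping probability. Suppose the hypotheses of Theorem~\ref{thm:high} hold for the whole set and for every half. The expected advantage of an auditor who knows the split is at most $C\big(\sqrt{\tau(K+\tau)T/N}+\alpha+\delta\big)$.
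\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:high}. In part (b) the forged log shares no example with the true one and gives exactly the same model. This needs a pool of $N\gg\tau(K+\tau)T$ examples, and it works at batch size one.

\section{Conclusions and Future Work}\label{sec:end}
In the settings above, a training log adds only a negligible amount to the evidence in the record. The volume bounds of \cite{dixit,hui} are compatible with this, since they concern a forger who samples blindly. The sequential audit of \cite{hui} tests whether a reported run is independent of the original one. A provider facing it can make a fresh run on the full data and forge that run, and our bounds then apply unchanged.

The results have limits. The step size conditions are polynomial but far from practical values, and we have not optimized the exponents. We assume smooth losses, sampling with replacement and real arithmetic. In the nonconvex results, the auditor knows the initialization and the intermediate iterates only to accuracy $\sqrt h$ per coordinate. Extensions to ReLU networks, random reshuffling and large step sizes remain open.

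The results also indicate which defenses can work. Precise checkpoints at every step can be computationally binding, by Proposition~\ref{prop:sis}. Deriving the randomness from a committed seed \cite{choi} removes the freedom that the simulator uses. Both require a commitment made during training.

\appendix
\section{Proof of Proposition~\ref{prop:sim}}\label{app:sim}
The argument allows the maps used at step $t$ to depend on $y_{<t}$. We use this in Appendix~\ref{app:main}.

\textbf{Step 1. The likelihood ratio.}
Let $P_t$ be the honest law of $(y_{<t},w_t,i_1,\dots,i_t)$. These variables determine all earlier iterates. For $j\in\cC$, let $m_j$ be the density of $y_j$ when $w_j\sim q_j^-$. If $\varphi_h$ is the density of $\cN(0,hI)$, then
\[
q_j^-(w)\,\varphi_h(y_j-w)=m_j(y_j)\,q_j^+(w).
\]
Let $Q_t$ be the probability measure with density
\[
\prod_{j\in\cC,\,j<t}m_j(y_j)\;q_t^-(w_t)\prod_{j=1}^t\beta_j(i_j\mid w_j).
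\]
Let $\cS$ be the Markov kernel that appends an honest checkpoint, if one is due, and then an honest SGD step. Applied to $Q_{t-1}$, the checkpoint replaces $q_{t-1}^-$ by $m_{t-1}q_{t-1}^+$. The step, with the change of variables from $w_{t-1}$ to $w_t$, replaces $q_{t-1}^+(w_{t-1})$ by
\[
\nu(i_t)\,G_{i_t}\#q_{t-1}^+(w_t)=\rho_t(w_t)\,q_t^-(w_t)\,\beta_t(i_t\mid w_t).
\]
Hence $Q_{t-1}\cS=\rho_t(w_t)Q_t$. Since $P_0=Q_0$, iteration gives
\begin{equation}\label{eq:lr}
Q_j\cS^{t-j}=\prod_{l=j+1}^t\rho_l(w_l)\,Q_t,\qquad P_t=\prod_{l=1}^t\rho_l(w_l)\,Q_t .
\end{equation}

\textbf{Step 2. Bad times.}
Call $t$ bad if $w_t\notin E_t$, and let $\cG$ be the event that no time is bad. A product of defects over good times lies in $[1/e,e]$. By \eqref{eq:lr},
\begin{align*}
P_T(t\text{ is the first bad time})&\le e\,(Q_{t-1}\cS)(w_t\notin E_t)\le e\delta',\\
Q_T(t\text{ is the last bad time})&\le e\,Q_t(w_t\notin E_t)\le e\delta'.
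\end{align*}
Let $P,Q$ be $P_T,Q_T$ with $\widehat w=w_T+\epsilon Z$ appended. Summing over $t$,
\begin{equation}\label{eq:bad}
P(\cG^c),\ Q(\cG^c)\le\zeta:=eT\delta'.
\end{equation}

\textbf{Step 3. Rejection.}
The first two steps of a pass sample from $Q(\cdot\mid o)$. By \eqref{eq:lr}, an accepted log has law $P(\cdot\mid o,\cG)$. Its distance from $P(\cdot\mid o)$, averaged over $o\sim P$, is at most $P(\cG^c)\le\zeta$.

A pass accepts with probability at least $e^{-2}Q(\cG\mid o)$. Let $A$ be the set of records with $Q(\cG\mid o)<1/2$. Then $Q(A)\le2\zeta$, so $P(A)\le eQ(A)+\zeta\le7\zeta$. Outside $A$, all passes fail with probability at most $(1-e^{-2}/2)^J\le\delta/2$. The total error is at most $8\zeta+\delta/2$. \qed

We also record a simpler bound. For an $(\eta,\delta')$-accurate tracker, $\TV(Q_{t-1}\cS,Q_t)=\E_{Q_t}(1-\rho_t)_+\le\eta+\delta'$. Markov kernels do not increase total variation, so
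\begin{equation}\label{eq:hybrid}
\TV(P_T,Q_T)\le T(\eta+\delta').
\end{equation}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Derivatives without an argument are evaluated at $a$. Use the coordinates $w=a+V^{1/2}z$ before the step and $w'=a'+BV^{1/2}x$ after it. Put $M=-hV^{-1/2}B^{-1}$, so that $\|M\|\le2\theta$ and $\|V^{1/2}\|\le\theta$. The map $G_i$ becomes
\begin{equation}\label{eq:map}
x=z+\xi_i+A_iz+e_i(z),
\end{equation}
where
\[
\xi_i=M(g_i-\bar g),\quad A_i=M(H_i-\bar H)V^{1/2},\quad
e_i(z)=M\big(g_i(a+V^{1/2}z)-g_i-H_iV^{1/2}z\big).
\]
We have $\E_\nu\xi_i=0$ and $\E_\nu A_i=0$. The law $\cN(a,V)$ becomes the standard Gaussian. The law $\cN(a',V')$ becomes $\cN(0,I+S)$, where $S=\E_\nu\xi_i\xi_i^\top=M\Sigma M^\top$.

Define the seminorm
\[
[x]=\theta^{-1}\max_j\max\big\{\|\Pi_jV^{1/2}x\|,\ \tfrac12\|\Pi_jM^\top x\|\big\}\le\|x\|.
\]
Since $g_j=\Pi_jg_j$ and $H_j=\Pi_jH_j\Pi_j$, assumption \textbf{A1} gives
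\begin{align*}
\|\xi_i\|&\le4\theta, & |\ip x{\xi_i}|&\le4\theta[x],\\
\|A_iz\|&\le4\theta^2[z], & |\ip x{A_iz}|&\le4\theta^2[x][z],\\
\|e_i(z)\|&\le\min\{\theta^3[z]^2,\,4\theta^2[z]\}, & |\ip x{e_i(z)}|&\le\theta^3[x][z]^2 .
\end{align*}
The nuclear norms of $A_i$ and $De_i(z)$ are at most $4r\theta^2$ and $2r\theta^3[z]$, respectively. In particular, the displacement $d=x-z$ satisfies
\begin{equation}\label{eq:disp}
\|d\|\le4\theta+8\theta^2[z].
\end{equation}

Let $E=\{[x]\le R\}$. By \eqref{eq:tail} and a union bound, $[z]\le R/2$ with probability at least $1-\delta'$. In that case $x\in E$ by \eqref{eq:disp}. Since $\|(I+S)^{1/2}\|\le2$, the set $E$ also has probability at least $1-\delta'$ under $\cN(0,I+S)$.

Fix $x\in E$, and let $z$ be its preimage under \eqref{eq:map}. From \eqref{eq:disp} and $[z]\le R+\|d\|$ we get $\|d\|\le5\theta$ and $[z]\le2R$. The logarithm of the density of the $i$th image, relative to the standard Gaussian, is
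\begin{align*}
\ell_i(x)&=\ip xd-\tfrac12\ip dd-\log\det\big(I+A_i+De_i(z)\big)\\
&=\ip x{\xi_i}-\tfrac12\|\xi_i\|^2+\ip x{A_ix}-\tr A_i+O(\theta^3R^3).
\end{align*}
Here we used $A_iz=A_ix-A_id$ and $r\le R^2$. The first term is $O(\theta R)$ and the next three are $O(\theta^2R^2)$. Exponentiating and averaging gives
\begin{equation}\label{eq:avg}
\E_\nu e^{\ell_i(x)}=1+\tfrac12\big(\ip x{Sx}-\tr S\big)+O(\theta^3R^3).
\end{equation}
For $\cN(0,I+S)$, the corresponding logarithm is
\[
\tfrac12\ip x{S(I+S)^{-1}x}-\tfrac12\log\det(I+S)=\tfrac12\big(\ip x{Sx}-\tr S\big)+O(\theta^4R^2),
\]
because $\tr S\le16\theta^2$ and $\ip x{Sx}\le16\theta^2R^2$. Its exponential also has the form \eqref{eq:avg}, which proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
Put $\cR=h^{-1/8}$ and $\theta=\sqrt{\kappa h}$. By the choice of $c$, the quantity $\Lambda^{9/2}/\cR$ is as small as we wish, and so is $\theta\cR$. Also $k\le C\Lambda$.

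We view $u_t$ in real affine coordinates in which the current Gaussian, $p_t^-$ or $p_t^+$, is standard. Such coordinates are unique up to an orthogonal map, which affects nothing below. Let $\mathbb B$ be the closed ball of radius $\cR$ in $\mathbb C^n$. For $u$ holomorphic near $\mathbb B$, with homogeneous Taylor parts $u_{[j]}$, define
\[
|u|_*=\sum_{j=1}^k\sup_{\mathbb B}|u_{[j]}|,\qquad \osc(u)=\frac{|u|_*}{|u(0)|}.
\]
Cauchy's formula on complex lines gives
\begin{equation}\label{eq:cauchy}
\sup_{\mathbb B}|u_{[j]}|\le\sup_{\mathbb B}|u|,\qquad |u|_*\le k\sup_{\mathbb B}|u|.
\end{equation}
Suppose $u$ is a polynomial of degree at most $k$ with $|u|_*\le1$. Then $|u-u(0)|\le e$ on the ball of radius $(1+1/k)\cR$. Since $R\le\cR/(2k)$, Cauchy's estimates give
\begin{equation}\label{eq:der}
\|D^ju\|\le C(k/\cR)^j\le C\quad\text{on the ball of radius }\cR+R,\qquad j=1,2,3 .
\end{equation}
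We show by induction that $\osc(u_t)\le1/4$ in both coordinate systems.

\textbf{Step 1. An SGD step contracts.}
Let $u$ have degree at most $k$, with $u(0)=1$ and $|u|_*\le1/4$. Use the notation of Appendix~\ref{app:step}. The new standard coordinate $v$ is given by $x=(I+S)^{1/2}v$. We have
\[
\cL_tu(v)=\E_\nu[\omega_i\,u(z_i)],
\]
where $z_i$ is the preimage of $x$ under \eqref{eq:map} and $\omega_i=G_i\#p_{t-1}^+/p_t^-$.

By \textbf{A2}, the first two derivatives of $g_i$ are $O(1)$ on the complex ball of radius $1/2$ around $a$. So \eqref{eq:map} is holomorphic for $\|z\|\le3\cR$, with derivative $I+O(\theta^2)$. By the contraction principle it has a holomorphic inverse for $\|x\|\le2\cR$. The expansions of Appendix~\ref{app:step} remain valid there, with $\ip\cdot\cdot$ extended bilinearly, $[\cdot]$ replaced by $\|\cdot\|$, and $R$ replaced by $\cR\ge\sqrt n$. For $v\in\mathbb B$ they give
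\begin{gather*}
\omega_i=1+\ip v{\xi_i}+O(\theta^2\cR^2),\qquad \E_\nu\omega_i=1+O(\theta^3\cR^3),\\
z_i-v=-\xi_i-A_iv+\tfrac12Sv+O(\theta^3\cR^2).
\end{gather*}
Thus $\|z_i-v\|=O(\theta)$ and $\E_\nu[\omega_i(z_i-v)]=-\frac12Sv+O(\theta^3\cR^2)$. Expanding $u$ around $v$ to second order and using \eqref{eq:der}, we obtain
\begin{equation}\label{eq:ou}
\cL_tu(v)=u\big((I-S/2)v\big)+\tfrac12\E_\nu D^2u(v)[\xi_i,\xi_i]+O(\theta^3\cR^3).
\end{equation}
On $\mathbb B$, the last two terms are at most
\[
C\big(\kappa hk^2/\cR^2+\kappa^{3/2}h/\cR\big)\le C\Lambda^{3/2}h/\cR .
\]
By \textbf{A3} and \eqref{eq:cov}, $S\succeq\sigma^2h(4\kappa)^{-1}I\succeq\kappa^{-2}hI$. Hence $\|I-S/2\|\le1-h/(2\kappa^2)$, and the first term of \eqref{eq:ou} shrinks each nonconstant homogeneous part by at least this factor. With \eqref{eq:cauchy} we get
\begin{equation}\label{eq:contract}
\osc(\cL_tu)\le\Big(1-\frac h{2\kappa^2}\Big)\osc(u)+h\varepsilon_1,\qquad \varepsilon_1=C\Lambda^{5/2}/\cR .
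\end{equation}
Truncation to degree $k$ and normalization do not change $\osc$.

\textbf{Step 2. A checkpoint costs little.}
A checkpoint changes coordinates by $v=b_t+Uz$, where $U=(V_t^-)^{-1/2}(V_t^+)^{1/2}$ has norm at most $1$. By \eqref{eq:der},
\[
|u(b_t+Uz)-u(Uz)|\le CkR/\cR\qquad\text{on }\mathbb B .
\]
By \eqref{eq:cauchy}, $\osc$ increases by at most $Ck^2R/\cR\le\varepsilon_1$. The value at the origin stays in $[0.9,1.1]$.

Between checkpoints, the contraction factors in \eqref{eq:contract} multiply to at most $e^{-1/(2\kappa^2)}$. Summing two geometric series gives
\begin{equation}\label{eq:osc}
\osc(u_t)\le6\kappa^2\varepsilon_1\le C\Lambda^{9/2}h^{1/8}\le1/4 .
\end{equation}
This closes the induction. In particular, clipping is inactive on the real ball of radius $\cR$. The complement of that ball has Gaussian mass at most $\delta'\le h^2$, so \eqref{eq:osc} also gives the bound on $\TV(q_t^-,p_t^-)$.

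\textbf{Step 3. The defect.}
Let $E_t=\{\|v\|\le R\}$. Since $q^\pm\le3p^\pm$, the choice of $R$ and \eqref{eq:disp} show that $E_t$ has probability at least $1-\delta'$ under both $q_t^-$ and $\cT q_{t-1}^+$. By \eqref{eq:ou}, $|\cL_tu|\le2$ on $\mathbb B$. By \eqref{eq:cauchy} and $R\le\sqrt{\cR}/4$, the truncation error on $E_t$ is at most
\[
\sum_{j>k}2(R/\cR)^j\le\cR^{-k/2}=h^{k/16}\le T^{-2}.
\]
Clipping is inactive at the points of $E_t$ and at all their preimages. Therefore
\[
\widetilde\rho_t:=\frac{\cL_t\bar u_{t-1}}{(\cL_tu_{t-1})(a_t^-)\;\bar u_t}=1+O(T^{-2})\qquad\text{on }E_t .
\]
The defect $\rho_t$ is a constant multiple of $\widetilde\rho_t$. Integrating $\rho_tq_t^-=\cT q_{t-1}^+$ over $E_t$ shows that the constant is $1+O(T^{-2}+\delta')$. This proves the accuracy claim.

\textbf{Step 4. Cost.}
The kernels $\beta_t$ do not involve normalizing constants. The acceptance step may use $\widetilde\rho_t$ in place of $\rho_t$. Indeed, the two differ by a factor that depends only on the checkpoints, and they obey the same bound on $E_t$.

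To compute $u_t$, we need the derivatives of each $f_i$ up to order $k+2$ at $G_i^{-1}(a_t^-)$. We then perform arithmetic, composition and inversion of truncated power series. Since $n+1\le h^{-1/36}$ and $T\ge1/h$, each series has at most $(n+1)^{k+2}\le T$ coefficients. All of this takes time polynomial in $N$ and $T$.

When $\epsilon>0$, the first step of a pass samples a Gaussian reweighted by $\bar u_T$. Rejection sampling does so in at most three trials on average, and the running time is then understood in expectation. \qed

\section{Proofs for Sections~\ref{sec:convex} and~\ref{sec:general}}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Step 1. Covariances.}
We claim that $V_t^+$ satisfies \eqref{eq:cov} with $\kappa=200/\sigma^2$ as long as the earlier means $a_j^+$ lie in $\cW$. After a checkpoint, $V\preceq hI$. A step gives $\|V'\|\le(1+h)^2\|V\|+h^2$, and checkpoints are at most $2/h$ steps apart. Hence $V\preceq3e^4hI$.

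For the lower bound, $V\succeq vI$ implies $V'\succeq((1-2h)v+h^2\sigma^2)I$. This scalar recursion increases towards $h\sigma^2/2$ when started below it, and exceeds $h\sigma^2/4$ after $1/h$ steps. Since $s^2\ge h$, we have $V\succeq(h\sigma^2/4)I$ just before every checkpoint. So $V\succeq(h\sigma^2/5)I$ just after the checkpoint and until the next one.

\textbf{Step 2. Stopping.}
Take $\Lambda=n+\kappa+\log(T/\delta)$, and take $R,\delta'$ from Lemma~\ref{lem:poly}. Define a stopped run as follows. At the first time $t$ with $a_t^+\notin\cW$ or $\|b_t\|>R$, replace all later SGD maps by the identity. Continue the tracker by $q_{j+1}^-=q_j^+$, so that all later defects equal $1$. The stopping time is determined by the checkpoints. By Lemma~\ref{lem:poly}, this tracker is $(1/T,\delta')$-accurate for the stopped run. Proposition~\ref{prop:sim} therefore applies to it.

Let $F_t$ be the event that the run has not stopped before $t$, and that $\|b_t\|>R$ or $\|w_t-a_t^+\|>1$. Consider $Q_t$ with the checkpoint $y_t$ appended if one is due. If $w_t$ had conditional law $p_t^-$, then $b_t$ and $w_t-a_t^+$ would be centered Gaussians with covariances at most $I$ and $\kappa hI$. Since $q_t^-\le3p_t^-$ and $\sqrt{\kappa h}\,R\le1$, the event $F_t$ has probability at most $2\delta'$.

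By \eqref{eq:lr} and \eqref{eq:bad}, the union of the $F_t$ has probability at most $3eT\delta'$ in the stopped run. Outside this union, stopping requires an iterate within distance $1$ of a point outside $\cW$. So the run stops with probability at most $\delta+3eT\delta'$.

Our simulator outputs ``fail'' if the checkpoints trigger stopping, and otherwise proceeds as described. The true and stopped runs coincide unless stopping occurs. The error is therefore at most
\[
2(\delta+3eT\delta')+22T\delta'+\delta/2\le3\delta .
\]
Exactness holds by construction, and Lemma~\ref{lem:poly} bounds the running time. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}
From $V_\star=h^2\sum_{j\ge0}B^j\Sigma(w_\star)B^j$ we get
\begin{equation}\label{eq:vstar}
(h\sigma^2/2)I\preceq V_\star\preceq(h/\mu)I .
\end{equation}
Consider an auxiliary run that starts at an independent point $z\sim\cN(w_\star,V_\star)$ and uses the last $T_0$ indices of the true run. Call its endpoint $W$. By \eqref{eq:lyap}, its Gaussian filter is constant in time. Lemma~\ref{lem:poly} applies with horizon $T_0$ and $\kappa=\max\{4/\sigma^2,1/\mu\}$. Proposition~\ref{prop:sim} then gives a simulator for this run, with record $W+\epsilon Z$ and error at most $3\delta/5$.

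We apply this simulator to $\widehat w$ and discard the starting point that it returns. We output $w_0$, then $T-T_0$ independent indices from $\nu$, then the $T_0$ simulated indices.

For $h\le\mu/2$, strong convexity and \textbf{A1} give
\[
\E_\nu\|G_iw-G_iw'\|^2\le(1-h\mu)\|w-w'\|^2,\qquad
\E_\nu\|G_iw-w_\star\|^2\le(1-h\mu)\|w-w_\star\|^2+2h^2 .
\]
The second inequality and \eqref{eq:vstar} give $\E\|w_{T-T_0}-z\|^2\le D^2+(n+2)h/\mu\le4D^2$. The first then gives
\[
\E\|w_T-W\|\le2De^{-\mu hT_0/2}\le\epsilon\delta/2 .
\]
Gaussians with covariance $\epsilon^2I$ and means at distance $x$ are within $x/(\epsilon\sqrt{2\pi})$ in total variation. Hence $(X,w_T+\epsilon Z)$ and $(X,W+\epsilon Z)$ are within $\delta/5$. In the second pair, the first $T-T_0$ indices are independent of everything else. We use this comparison once for the simulator's input and once for the target law. The total error is at most $\delta/5+3\delta/5+\delta/5=\delta$. \qed

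\subsection{Proof of Corollary~\ref{cor:sharp}}
Constants here depend on $n,\mu,\sigma,D$. We may take $\Lambda=O(h^{-1/40})$, so $\Lambda^{9/2}h^{1/8}\to0$. By the preceding proof, \eqref{eq:hybrid} and Lemma~\ref{lem:poly}, the honest record is within $o(1)$ of $\cN(w_\star,V_\star+\epsilon^2I)$. The same holds for $\pi$, with $w_\star^\pi$ and the corresponding matrix $V_\star^\pi$.

The gradient of the $\pi$-average loss at $w_\star$ is $\lambda g_F$. Hence
\[
\lambda\|g_F\|\le\|w_\star^\pi-w_\star\|\le\lambda\|g_F\|/\mu .
\]
With \eqref{eq:vstar}, this gives the order of $\Delta$. It also shows that the Hessians and gradient covariances in the two versions of \eqref{eq:lyap} differ by $O(\lambda)$. Subtracting these equations gives $V_\star^\pi-V_\star=B(V_\star^\pi-V_\star)B+O(\lambda h^2)$, so $V_\star^\pi-V_\star=O(\lambda h)$.

By \eqref{eq:gtv}, both covariances may be replaced by $V_\star$ at a cost of $o(1)$. The two resulting Gaussians are at distance $2\Phi(\Delta/2)-1$. Proposition~\ref{prop:opt} and Theorem~\ref{thm:convex} complete the proof. \qed

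\section{Proofs for Section~\ref{sec:high}}\label{app:high}
\subsection{Proof of Theorem~\ref{thm:high}}
We use the Gaussian tracker $p_t^\pm$. We claim that \eqref{eq:cov} holds with $\kappa=200(K+\tau)$ from the first checkpoint on. For the checkpoints \eqref{eq:check}, the bound $V\preceq3e^4hI$ was shown above. If $\cC=\{0\}$ and $\bar H\succeq-\tau^{-1}I$, then $\|B\|\le1+1/T$. In that case $\|V\|\le e^2(h+Th^2)=e^2(1+\tau)h$.

For the lower bound, suppose $V\succeq vI$ with $v\le h/(2K)$. By \textbf{A3$'$},
\[
V'\succeq v(I-2h\bar H)+h^2\Sigma\succeq v(1-2/T)I+h(h-2Kv)\Sigma\succeq v(1-2/T)I .
\]
We may start from $h/v=2K$. Each of the at most $\tau+1$ checkpoints adds $1$ to $h/v$. Since $(1-2/T)^{-T}\le16$ for $T\ge4$, we always have $h/v\le16(2K+\tau+1)\le\kappa$.

Apply Lemma~\ref{lem:step} with $\delta'=\delta/(50T)$. Its defect bound is $C(\theta R)^3\le C\alpha/T\le1/T$. Proposition~\ref{prop:sim} gives error at most $\delta$. Each pass needs $NT$ inversions and polynomially many matrix operations. \qed

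\subsection{Proof of Theorem~\ref{thm:change}}
Let $\nu_0$ be a reference sampler satisfying the hypotheses of Theorem~\ref{thm:high}. Let $p_t^\pm$ be its Gaussian tracker, and let $\bar Q$ be the law of the record under the corresponding measure $Q$. For any sampler $\pi$, let $\bar P^\pi$ be the law of the record of a run with $\pi$. The telescoping argument for \eqref{eq:hybrid}, applied to the marginals of $(y_{<t},w_t)$, gives
\[
\TV(\bar P^\pi,\bar Q)\le\sum_{t=1}^T\E_{\bar Q}\,\TV(\cT_\pi p_{t-1}^+,\,p_t^-).
\]
Fix a term, and write $p_{t-1}^+=\cN(a,V)$ and $p_t^-=\cN(a',V')$. By Lemma~\ref{lem:step}, $\cT_\pi p_{t-1}^+$ is within $C(\alpha+\delta)/T$ of the Gaussian $\cN(a'_\pi,V'_\pi)$ that \eqref{eq:predict} gives for $\pi$.

Let $\Delta g,\Delta H,\Delta\Sigma$ be the differences between the moments of $\pi$ and $\nu_0$ at $a$. By \eqref{eq:predict} and \eqref{eq:cov},
\[
\|V'^{-1/2}BV^{1/2}\|\le1,\qquad \|V'^{-1/2}(B_\pi-B)V^{1/2}\|_F\le\theta^2\|\Delta H\|_F\le1 .
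\]
So \eqref{eq:gtv} bounds the distance between $\cN(a'_\pi,V'_\pi)$ and $\cN(a',V')$ by
\[
C\big(\theta\|\Delta g\|+\theta^2\|\Delta H\|_F+\theta^2\|\Delta\Sigma\|_F\big)\le C\theta\,\|(\E_\pi-\E_{\nu_0})\psi_i(a)\|.
\]
Here $\psi_i=(g_i,\,H_i/\sqrt r,\,g_ig_i^\top)$ is viewed as a Euclidean vector of norm at most $\sqrt3$, and we used $\theta\sqrt r\le1$. Therefore
\begin{equation}\label{eq:change}
\TV(\bar P^\pi,\bar Q)\le C(\alpha+\delta)+C\theta\sum_{t<T}\E_{\bar Q}\|(\E_\pi-\E_{\nu_0})\psi_i(a_t^+)\| .
\end{equation}

For (a), take $\nu_0=\nu$. Each norm in \eqref{eq:change} is then at most $2\sqrt3\lambda$. For (b), take $\nu_0$ to be the sampler on the whole set. Then $\bar Q$ and the filter do not depend on the split. By the variance formula for sampling without replacement, each norm has expectation at most $C/\sqrt N$ over the split.

In both cases, apply \eqref{eq:change} to $\pi$ and to $\nu$, and note that $T\theta\le C\sqrt{\tau(K+\tau)T}$. The triangle inequality and Proposition~\ref{prop:opt} finish the proof. \qed

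\section{Applicability of the assumptions of Theorem~\ref{thm:high}}\label{app:ex}
Let $f_i(w)=\ell(c_iF(w,x_i))$, where $\ell(t)=\log(1+e^{-t})$, $c_i=\pm1$ and $\|x_i\|\le1$. We have $0\le\ell''\le\min\{|\ell'|,1/4\}$, $|\ell'|\le1$ and $|\ell'''|\le1/10$. Consider the models
\[
F(w,x)=\ip wx\qquad\text{and}\qquad F(w,x)=r^{-1/2}\sum_{j=1}^rv_j\,\phi(\ip{w^{(j)}}x).
\]
In the second, the signs $v_j$ are fixed, the first three derivatives of $\phi$ are bounded by $1$, and $r\ge4\tau^2$. Assumption \textbf{A2$'$} holds with rank $1$ and $r$, respectively. In both models $\|\nabla F\|\le1$, and the second and third derivatives of $F$ have norm at most $1/(2\tau)\le1/2$. The chain rule gives \textbf{A1} and $\bar H\succeq-\tau^{-1}I$.

For a unit vector $u$, put $Y_i=\ip u{g_i(w)}$. Then
\[
\ip u{H_iu}\le\ell''\ip u{\nabla F}^2+\frac1{2\tau}\le|Y_i|+\frac1{2\tau}\le\frac\tau2Y_i^2+\frac1\tau .
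\]
Suppose the events $Y_i\le0$ and $Y_i\ge0$ both have probability at least $\chi$. By Cauchy--Schwarz, $(\E Y_i)^2\le(1-\chi)\E Y_i^2$. Hence $\E Y_i^2\le\ip u{\Sigma u}/\chi$, and \textbf{A3$'$} holds with $K=\tau/\chi$.

A skipped step is an index with $f_i=0$, so skipping with probability $1/2$ gives $\chi=1/2$ for every dataset. For logistic regression without skipping, the condition holds if every $u\ne0$ satisfies $c_i\ip u{x_i}\le0$ on at least a fraction $\chi$ of the data.

\end{document}
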